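# The Memory Cost of Staying Close to a Pre-trained Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a large language model can erase what it learned in pre-training. A common safeguard is to keep the weights near their pre-trained values. Explicit regularization does this by storing those values, while optimizers such as MoFO aim for the same effect without the storage. We determine how well this can be done on streams of convex losses, up to a universal constant, for every norm and every amount of memory. The optimizer may use momenta, recent gradients and all second-order gradient statistics for free, together with $m$ further real registers and an arbitrary step rule. The best factor by which it can approximate explicit regularization is the least Hilbert-space factorization constant of a matrix that differs from the identity by rank $m$. Consequently, no filter built on Adam's state improves on preconditioned SGD by more than a constant in any norm. Matching $L_1$ regularization in dimension $d$ takes $d-O(\sqrt d)$ registers. The obstruction persists in well-specified linear regression, even when the task requires changing only one weight.

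## 1 Introduction

Large language models are usually adapted to a task by fine-tuning a pre-trained checkpoint $\theta_0\in\mathbb R^d$, and some of their general ability is lost in the process. When the pre-training data cannot be replayed, one can instead limit how far the weights move (Kirkpatrick et al., 2017). Penalizing $\|\theta-\theta_0\|$ is the direct way to do so (Li et al., 2018), but it keeps a second copy of the model in memory.

Chen et al. (2025) set out to avoid this cost. They ask for an optimizer that, with no additional memory, **(G1) stays near the pre-trained model and (G2) fits the new task.** Their Momentum-Filtered Optimizer (MoFO) applies Adam's update only to the coordinates with the largest momenta. They prove a convergence rate, and they show on one family of examples that MoFO ends nearer to $\theta_0$ than Adam. A general analysis of (G1) is left open.

Any such analysis must say in which norm the model is to stay near. Chen et al. compare against $L_1$ and $L_2$ penalties, and they measure distance by a sum of blockwise norms. Jin (2026) reports that updates of equal Frobenius norm can cause different amounts of forgetting. This leads to our question: *given a norm, how much must an optimizer remember in order to fit the task while staying close in that norm?*

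For the Euclidean norm, gradient descent needs no memory at all. For other norms, one might hope that a well-chosen filter or a small summary of the trajectory would suffice. This is hard to rule out by counting. The weights accumulate all past steps for free, and Adam already holds $2d$ numbers.

Our contributions are as follows.

- We characterize the optimal trade-off between memory and proximity, within a factor of 27, for every norm and every memory size (Theorem 1). An optimal method runs SGD on a nearly Euclidean subspace and spends its memory on a complement.
- For the usual symmetric norms, storing a fraction $\varphi$ of the model improves on SGD by at most $O(1/(1-\varphi))$ (Corollary 1). The buffers of Adam and MoFO count as zero memory here.
- In linear regression where one weight must change by one unit, an optimizer that learns the task with at most $0.99d$ registers must move $\Omega(\sqrt d)$ in $\ell_1$. With $d$ registers, $O(1)$ is achievable (Theorem 2).

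## 2 Optimizers with Limited Memory

### 2.1 Motivation

**Comparison with explicit regularization.** A minimizer of $f(\theta)+\lambda\|\theta-\theta_0\|^2$ lies on the Pareto front between (G1) and (G2). For smooth convex $f$ and the Euclidean norm, early-stopped gradient descent approximates this front. With step size $\eta$ at most the inverse smoothness and $\lambda=1/(\eta T)$,

$$f(\theta_T)+\tfrac{\lambda}{4}\|\theta_T-\theta_0\|_2^2\le \min_u\left\{f(u)+\lambda\|u-\theta_0\|_2^2\right\}$$

(Paik et al., 2025, Corollary 1). We take the mini-batch version of this inequality as our benchmark.

**What to count as memory.** We want lower bounds that cover Adam and every filter built on it. We therefore grant the usual optimizer statistics for free and count only what is stored beyond them.

### 2.2 Formulation

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. The losses $f_1,\dots,f_T$ are convex and 1-Lipschitz in this norm. At step $t$ the optimizer receives $g_t\in\partial f_t(\theta_{t-1})$, so $\|g_t\|_*\le1$. Set $g_t=0$ for $t\le0$.

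**Definition 1 (Optimizer with $m$ registers).** Fix integers $w,r\ge0$ and rates $\beta_1,\dots,\beta_r\in(0,\beta]$, where $\beta<1$. The *free statistics* $\mathcal F_t$ consist of

1. the recent gradients $g_{t-w},\dots,g_t$;
2. the momenta $\sum_{s\le t}\beta_k^{t-s}g_s$ for $1\le k\le r$;
3. all outer products $g_1g_1^\top,\dots,g_tg_t^\top$.

An optimizer with $m$ registers has a state $s_t\in\mathbb R^m$, with $s_0$ fixed, and performs

$$s_t=\Phi_t(s_{t-1},\mathcal F_t),\qquad \theta_t=\theta_{t-1}+D_t(s_{t-1},\mathcal F_t).$$

Each $\Phi_t$ is continuous. Each $D_t$ is arbitrary.

Without weight decay, SGD, AdaGrad, Adam, Lion, Muon, Shampoo and MoFO all have $m=0$, for any learning rate schedule. Continuity of $\Phi_t$ prevents packing many numbers into one. The weights are not an argument of $D_t$, since an arbitrary rule could use their low-order digits as storage.

**Definition 2 (Distortion).** Let $C\ge1$ and $\lambda,\varepsilon\in(0,1]$. An optimizer has *distortion* $C$ at $(\lambda,\varepsilon,T)$ if, for all losses as above, all $t\le T$ and all $u\in\mathbb R^d$,

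$$\frac1T\sum_{s\le t}\big(f_s(\theta_{s-1})-f_s(u)\big)+\frac{\lambda}{C^2}\|\theta_t-\theta_0\|^2\le\lambda\big(\|u-\theta_0\|^2+\varepsilon\big).\tag{1}$$

Suppose the losses share a minimizer at distance $R$ from $\theta_0$. Then (1) bounds the average excess loss by $\lambda(R^2+\varepsilon)$ and keeps every iterate within $C\sqrt{R^2+\varepsilon}$ of $\theta_0$. Thus $C$ is the factor by which the optimizer may exceed the distance that the task requires.

The answer to our question involves a classical quantity. For a $d\times d$ matrix $S$, let

$$\gamma(S)=\inf\{\|J\|\,\|A\| : S=JA\}.$$

Here $A$ maps $(\mathbb R^d,\|\cdot\|)$ to a Euclidean space, $J$ maps back, and the norms are operator norms.

**Definition 3.** For $m<d$, let

$$\Delta_m=\min\{\gamma(S):\operatorname{rank}(I-S)\le m\},$$

and put $\Delta_d=1$.

The number $\Delta_0$ is the Banach–Mazur distance from the norm to a Euclidean norm. By John's theorem there is a Euclidean norm $|\cdot|$ with

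$$|u|\le\|u\|\le\sqrt d\,|u|,\tag{2}$$

so $1\le\Delta_m\le\sqrt d$.

Lemma 1 in Appendix A.1 turns an optimal $S$ into a splitting $\mathbb R^d=Y\oplus Z$, with $\dim Z\le m$ and a Euclidean norm $|\cdot|_Y$ on $Y$. On these two subspaces define

$$\psi_Y(y)=\tfrac14|y|_Y^2,\qquad \psi_Z(z)=\frac{\|z\|^2+|z|^2}{32\Delta_m^2},$$

and write $\psi_Y^*,\psi_Z^*$ for their convex conjugates.

> **Algorithm 1: Split dual averaging**
>
> 1. Set $s_0=0$, a linear functional on $Z$.
> 2. For $t=1,\dots,T$:
>    - $x_t=-g_t/(\lambda T)$
>    - $s_t=s_{t-1}+x_t|_Z$
>    - $\theta_t=\theta_{t-1}+\nabla\psi_Y^*(x_t|_Y)+\nabla\psi_Z^*(s_t)-\nabla\psi_Z^*(s_{t-1})$

The map $\nabla\psi_Y^*$ is linear. Algorithm 1 is therefore SGD with a fixed preconditioner on $Y$ and dual averaging (Nesterov, 2009) on $Z$. It uses at most $m$ registers and no free statistic except $g_t$.

## 3 Theoretical Analysis

### 3.1 The Optimal Trade-off

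Let $n$ be the least positive integer with $(1+\beta^n)^r-1\le\lambda^2/(8d^2)$, and put $W=w+1+rn$. This is roughly the time needed for the window to empty and the momenta to fade. For $r\ge1$ we have $n=O(\log(2rd/\lambda)/(1-\beta))$.

**Assumption 1.** $\varepsilon\le 1/(8d)$, $\ \lambda W\le d^{-7/2}/16$, and $T\ge W$.

The assumption asks for inverse-polynomial accuracy. Some accuracy must be required, since an optimizer that never moves has perfect proximity.

**Theorem 1 (Memory versus proximity).** *Fix any norm on $\mathbb R^d$ and any $0\le m\le d$.*

*(a) Under Assumption 1, every optimizer with $m$ registers and distortion $C$ satisfies $C\ge\Delta_m/3$.*

*(b) If $T\ge9d^2/(\lambda^2\varepsilon)$, Algorithm 1 has distortion $9\Delta_m$.*

Both parts apply at a horizon polynomial in $d$ and $W$, and at every longer horizon. In particular, additional training does not substitute for memory.

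**Proof sketch.** Part (b) is a regret calculation. Part (a) must produce a Euclidean structure from an optimizer whose steps may be nonlinear, discontinuous and time-dependent.

**Step I (Hide the signs).** We feed the optimizer short gradient pulses that leave no trace in the momenta or the window. By the Borsuk–Ulam theorem, every $(m+1)$-dimensional subspace contains a direction $v$ such that the pulses $v$ and $-v$ lead to the same registers. Along a sequence of such pulses, the weights are an affine function of the signs.

**Step II (Teach all targets with the same directions).** For each target $x$, we bias the signs towards $x$. The resulting mean displacement is $S_jx$ for a matrix $S_j$. We choose each new direction among the $m+1$ in which $I-S_j$ is largest. The loss term in (1) then forces some $I-S_j$ to be close to rank $m$.

**Step III (Read off a Euclidean norm).** The mean gain collected while learning $x$ is a quadratic form in $x$. Inequality (1) places this form, up to small errors, between $\|S_jx\|^2/C^2$ and $4\|x\|^2$. So $S_j$ factors through a Euclidean space with constant about $2C$.

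The full proof is in Appendix A.2. Appendix A.5 extends the lower bound to memory counted in bits, with no continuity assumption.

### 3.2 Proximity in Linear Regression

Definition 2 quantifies over arbitrary convex losses. We next show that the obstruction also arises in a well-specified statistical model, without assuming (1).

**Example 1.** The features $a_1,\dots,a_T$ are fixed in advance and satisfy $\|a_t\|_2\le1$. The target is $\theta^*=\theta_0\pm e_k$ for an unknown coordinate $k$. The labels are $y_t=\langle a_t,\theta^*\rangle+\xi_t$, with independent noise $\xi_t$ uniform on $[-\nu,\nu]$. The loss is $f_t(\theta)=|\langle a_t,\theta\rangle-y_t|$.

Here we take $r=0$ and $W=w+1$, so momentum is truncated to the last $W$ gradients. The two goals become

$$\text{(G1)}\quad\max_{t\le T}\mathbb E\|\theta_t-\theta_0\|_1^4\le C^4,\qquad\quad \text{(G2)}\quad\frac1T\sum_{t\le T}\mathbb E|\langle a_t,\theta_{t-1}-\theta^*\rangle|\le\frac1{8dW}.$$

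**Theorem 2.** *In Example 1, let $\nu\ge2^{20}d^6W^4$ be an integer and let $T=\nu^3$.*

*(a) For each $\varphi\in[0,1)$ there is a constant $c_\varphi>0$ with the following property. If an optimizer with $m\le\varphi d$ registers satisfies (G1) and (G2) for all features and all $2d$ targets, with $C\ge1$, then $C\ge c_\varphi\sqrt d$.*

*(b) Algorithm 1 with $m=d$ and a suitable $\lambda$ satisfies (G1) and (G2) for all features and targets, with $C=33$.*

The hard features depend on the optimizer, but not on the target or the noise. Since the step rule is arbitrary, the theorem applies even when only one coordinate is updated per step.

## 4 Consequences for Common Norms and Optimizers

**Corollary 1.** *Suppose the norm is invariant under a compact group of orthogonal matrices, and only multiples of $I$ commute with the whole group. Then $\Delta_0$ is the ratio of the maximum to the minimum of $\|\cdot\|$ on the standard unit sphere, and*

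$$(1-m/d)\,\Delta_0\le\Delta_m\le\Delta_0 .$$

*Under Assumption 1, distortion $C$ therefore requires $m\ge(1-3C/\Delta_0)\,d$.*

| Norm | Role | $\Delta_0$ |
|---|---|---|
| $\ell_2$ | $L_2$ regularization | $1$ |
| $\ell_1$ | $L_1$ regularization | $\sqrt d$ |
| $\ell_\infty$ | largest change of a weight | $\sqrt d$ |
| Sum of $\ell_2$ norms of $B$ equal-sized blocks | distance of Chen et al., after rescaling blocks | $\sqrt B$ |
| Sum of the $k$ largest magnitudes | norm in MoFO's analysis, for one block | $\max(\sqrt k,\sqrt{d/k})$ |
| Spectral or nuclear norm of a $p\times p$ matrix | change of a layer | $\sqrt p$ |

**Filters on Adam's state.** Take $m=0$ in Theorem 1. In every norm, no choice of filter, partition or schedule improves on the distortion of preconditioned SGD by more than a factor of 27.

**Sparse steps with different buffers.** The limitation comes from what Adam's buffers store. MoFO's sparsity pattern is itself compatible with constant distortion.

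**Proposition 1.** *Fix a norm, a partition into blocks, and $\alpha,\lambda,\varepsilon\in(0,1]$. For all sufficiently large $T$, there is a method with distortion 9 that keeps two $d$-dimensional buffers and changes at most $\lceil\alpha d_k\rceil$ coordinates per step in each block of size $d_k$.*

One buffer holds the sum of the gradients. The other holds the updates not yet applied, and the top-$\alpha$ filter acts on it, as in error feedback (Stich et al., 2018).

## 5 Related Works

**Implicit regularization.** Paik et al. (2025) prove upper bounds of the type (1) for gradient descent and mirror descent on a fixed loss. Cheng et al. (2019) separate linear gradient methods from nonlinear mirror descent. Ng (2004) shows that rotation-invariant learners cannot exploit sparsity. These lower bounds assume linearity or rotation invariance. We assume neither, and derive linearity on the hard streams from limited memory.

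**Memory in optimization and learning.** Memory–query trade-offs for convex optimization (Marsden et al., 2022; Menart et al., 2026) charge for the whole state, including the iterate. For prediction with $d$ experts, Peng and Rubinstein (2023) prove an $\Omega(d)$ space bound against adversaries who see the learner's mixed strategy. They also give randomized algorithms with polylogarithmic space against oblivious adversaries. In our model the weights accumulate for free, so vanishing regret needs no memory and the cost arises from proximity alone.

**Limited optimizer state.** FRUGAL (Zmushko et al., 2025) combines a stateful method on a subspace with a stateless method on the rest. Algorithm 1 has the same form. The Marc paper (2026) counts state as continuous real registers without access to the weights, in order to find the state dimension of a particular update rule.

**Techniques.** Borsuk–Ulam lower bounds for continuous encodings are classical in approximation theory (DeVore et al., 1989). The principle that small memory forces linear behavior comes from streaming algorithms (Ganguly, 2008; Li et al., 2014). The norm $\gamma$, usually written $\gamma_2$, and averaging over isometries are standard (Tomczak-Jaegermann, 1989). Large, well-complemented Euclidean subspaces, which $\Delta_m$ measures, are central to Pisier's (1988) theory of weak Hilbert spaces. We know of no earlier result identifying this quantity with the memory cost of proximity.

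## 6 Conclusion and Limitations

An optimizer can stay close to its initialization for free only in a Euclidean sense. In any other norm, the best distortion with $m$ registers is $\Theta(\Delta_m)$. For $\ell_1$, $\ell_\infty$ and the spectral norm, constant distortion costs nearly a full copy of the model.

These are worst-case results, and they do not contradict MoFO's empirical gains. The polynomial requirements on accuracy, noise and horizon are large, and we have not optimized them. The lower bounds do not cover optimizers that read the weights or update their registers with hidden randomness. The trade-off for independent, identically distributed features also remains open.

## Appendix A: Theoretical Analysis

**Roadmap.** Appendix A.1 treats $\Delta_m$ and proves Corollary 1. Appendices A.2–A.4 prove Theorem 1, Theorem 2 and Proposition 1. Appendix A.5 treats memory in bits.

We translate so that $\theta_0=0$ throughout. Besides (2), we use three standard facts.

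- The function $\gamma$ is a norm on matrices, and its infimum is attained (Tomczak-Jaegermann, 1989).
- *Borsuk–Ulam.* A continuous map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ takes equal values at some pair of antipodal points.
- *Kashin (1977).* For each $\varphi'<1$ there is $c>0$ such that every $\mathbb R^d$ has a subspace of dimension at least $\varphi'd$ on which $\|x\|_1\ge c\sqrt d\,\|x\|_2$.

### A.1 Supplementary Analysis of $\Delta_m$

**Lemma 1.** *There are a splitting $\mathbb R^d=Y\oplus Z$ with $\dim Z\le m$ and a Euclidean norm $|\cdot|_Y$ on $Y$ such that the projection $\Pi$ onto $Y$ along $Z$ satisfies*

$$|\Pi u|_Y\le\|u\|\quad(u\in\mathbb R^d),\qquad \|y\|\le\Delta_m|y|_Y\quad(y\in Y).$$

*Proof.* If $m=d$, take $Y=\{0\}$. Otherwise let $S=JA$ attain $\Delta_m$, with $\|A\|=1$ and $\|J\|=\Delta_m$. Let $Y=\ker(I-S)$, which has dimension at least $d-m$. Define $|y|_Y$ as the Euclidean length of $Ay$. Since $y=JAy$ on $Y$, the second inequality holds and $|\cdot|_Y$ is a norm.

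Let $P$ be the orthogonal projection onto $AY$, and put $\Pi=JPA$. For each $u$ there is a unique $y\in Y$ with $PAu=Ay$, and then $\Pi u=y$. So $\Pi$ is a projection onto $Y$. Moreover, $|\Pi u|_Y$ is the length of $PAu$, which is at most $\|u\|$. Take $Z=\ker\Pi$. ∎

**Proof of Corollary 1.** Lemma 1 gives $\gamma(\Pi)\le\Delta_m$. Average $U\Pi U^{-1}$ over the group with Haar measure. The average commutes with the group and has trace $\dim Y$, so it equals $(\dim Y/d)I$. The norm $\gamma$ is invariant under isometries, hence $(1-m/d)\Delta_0\le\Delta_m$. The bound $\Delta_m\le\Delta_0$ is immediate, and Theorem 1(a) gives the bound on $m$.

Next, $\Delta_0$ is the least $D$ for which some quadratic form $h$ satisfies $h(x)\le\|x\|^2\le D^2h(x)$. Averaging $h$ over the group preserves these inequalities and gives a multiple of $\|x\|_2^2$. This proves the formula for $\Delta_0$. ∎

For the table, use signed permutations for the coordinate norms, block permutations with blockwise orthogonal maps for the block norm, and two-sided orthogonal multiplication for the matrix norms. The extreme values on the sphere are elementary. For the top-$k$ norm, the maximum is $\sqrt k$. Its unit ball is the convex hull of the $\ell_1$ ball and $[-1/k,1/k]^d$, so the minimum is $\min(1,k/\sqrt d)$.

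### A.2 Proof of Theorem 1

A linear change of coordinates preserves the class in Definition 1. We may therefore assume that $|\cdot|$ in (2) is the standard Euclidean norm. Then $\|x\|_*\le|x|$.

**Pulses.** Define $c_0,\dots,c_{W-1}$ by

$$\sum_{i=0}^{W-1}c_iz^i=\prod_{k=1}^r(1-\beta_k^nz^n).$$

Then $c_0=1$, the last $w$ coefficients vanish, and $\sum_{i\ge1}|c_i|\le\lambda^2/(8d^2)$.

For $|x|\le1$, the *pulse* $x$ is the gradient sequence $-c_0x,\dots,-c_{W-1}x$. Its contribution to the $k$-th momentum at the end of the pulse is $-\beta_k^{W-1}\big(\sum_ic_i\beta_k^{-i}\big)x=0$.

Call unit vectors $v_1,\dots,v_j$ a *blind sequence* if, for each $i\le j$, the registers after the pulses $\sigma_1v_1,\dots,\sigma_iv_i$ do not depend on the signs $\sigma_l\in\{\pm1\}$.

**Lemma 2.** *Let $j\le T/W$ and let $v_1,\dots,v_{j-1}$ be blind. Every subspace $E$ of dimension $m+1$ contains a unit vector $v_j$ that extends the blind sequence. Moreover, there are vectors $b_j,p_j$, independent of all signs, such that*

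$$\theta_{jW}-\theta_{(j-1)W}=b_j+\sigma_jp_j .\tag{3}$$

*Proof.* After $j-1$ pulses, the momenta and the last $w$ gradients are zero. Neither the outer products nor the registers depend on the signs. Hence, during a further pulse $x$, all registers and steps depend on $x$ alone.

The final registers are a continuous function of $x$. Borsuk–Ulam on the unit sphere of $E$ gives $v_j$. Let $b_j$ and $p_j$ be half the sum and half the difference of the displacements caused by the pulses $v_j$ and $-v_j$. ∎

If $m=d$ or $C\ge\sqrt d/3$, part (a) is immediate. So assume $m<d$ and $1\le C<\sqrt d/3$. Put $\rho=1/(\lambda T)$ and $N=\lfloor T/W\rfloor$, so that $\rho N\ge1/(2\lambda W)$.

**Lemma 3.** *Let $v_1,\dots,v_j$ be blind, with $j\le N$. Let $\mu\in[-1,1]^j$ and $\|u\|\le2$, and put $P_i=\sum_{l\le i}\mu_lp_l$. Then*

$$\rho\sum_{i\le j}\mu_i\langle v_i,u-P_{i-1}\rangle+\frac{\|P_j\|^2}{C^2}\le\|u\|^2+\frac1{4d}.\tag{4}$$

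*Proof.* Use the linear losses $f_t(\theta)=\langle g_t,\theta\rangle$ given by the pulses $\sigma_iv_i$, followed by zero losses.

We first bound $\Theta=\max_t\|\theta_t\|$. Inequality (1) with comparator $0$ gives $\Theta^2/C^2\le\Theta/\lambda+\varepsilon$, so $\Theta\le2C^2/\lambda$. Since $9\le9C^2<d$, we get $2+\Theta\le d/\lambda$.

Now divide (1) by $\lambda$ and take $t=jW$. The gradients that are not first in their pulse contribute, in absolute value, at most

$$\rho T\cdot\frac{\lambda^2}{8d^2}\cdot(2+\Theta)\le\frac1{8d}.$$

Since $\varepsilon\le1/(8d)$, every choice of signs satisfies

$$\rho\sum_{i\le j}\sigma_i\langle v_i,u-\theta_{(i-1)W}\rangle+\frac{\|\theta_{jW}\|^2}{C^2}\le\|u\|^2+\frac1{4d}.$$

Take independent signs with means $\mu_i$, and put $\bar b_i=\sum_{l\le i}b_l$. The sign $\sigma_i$ is independent of $\theta_{(i-1)W}$. By (3) and Jensen's inequality,

$$\rho\sum_{i\le j}\mu_i\langle v_i,u-\bar b_{i-1}-P_{i-1}\rangle+\frac{\|\bar b_j+P_j\|^2}{C^2}\le\|u\|^2+\frac1{4d}.$$

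Average this inequality with its version for $(-\mu,-u)$. The terms $\bar b_{i-1}$ cancel, and $\frac12(\|\bar b_j+P_j\|^2+\|\bar b_j-P_j\|^2)\ge\|P_j\|^2$ by convexity. ∎

**Proof of part (a).** Let $\tau=1/\sqrt d$ and $S_0=0$. For $j=1,\dots,N$, apply Lemma 2 to the span of the top $m+1$ left singular vectors of $I-S_{j-1}$. Writing $\mathrm{sv}_{m+1}$ for the $(m+1)$-st largest singular value, we obtain

$$|(I-S_{j-1})^\top v_j|\ge \mathrm{sv}_{m+1}(I-S_{j-1}).\tag{5}$$

Define the linear maps

$$\mu_j(x)=\tau\langle v_j,x-S_{j-1}x\rangle,\qquad S_jx=S_{j-1}x+\mu_j(x)p_j .$$

*The means are admissible.* We claim that for $\|x\|\le1$ we have $|\mu_j(x)|\le1$ and

$$\frac\rho\tau\sum_{i\le j}\mu_i(x)^2+\frac{\|S_jx\|^2}{C^2}\le2.\tag{6}$$

Inequality (6) is trivial for $j=0$. If the claim holds up to $j-1$, then

$$|\mu_j(x)|\le\tau(1+\sqrt2\,C)\le3C\tau\le1.$$

So Lemma 3 applies with $\mu_i=\mu_i(x)$, for which $P_i=S_ix$. Taking $u=x$ gives (6).

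*Some $I-S_j$ is close to rank $m$.* By (2), the vectors $e_k/\sqrt d$ have norm at most 1. Apply (6) to them with $j=N$ and sum over $k$:

$$\rho\tau\sum_{i\le N}|(I-S_{i-1})^\top v_i|^2\le2d^2.$$

By (5) and Assumption 1, some $j<N$ satisfies

$$\mathrm{sv}_{m+1}(I-S_j)^2\le\frac{2d^2}{\rho\tau N}\le4\lambda Wd^{5/2}\le\frac1{4d}.\tag{7}$$

Fix this $j$. Write $I-S_j=K+K'$, where $\operatorname{rank}K\le m$ and $K'$ has Euclidean operator norm at most $1/(2\sqrt d)$. By (2), $\gamma(K')\le1/2$.

*The matrix $S_j$ factors through a Euclidean space.* Consider the quadratic forms

$$q(x)=\rho\sum_{i\le j}\mu_i(x)\langle v_i,S_{i-1}x\rangle,\qquad h(x)=q(x)+\tfrac14|x|^2 .$$

Let $\|x\|=1$, so that $1/d\le|x|^2\le1$. Inequality (4) with $\mu_i=\mu_i(x)$ and $u=0$ gives

$$\|S_jx\|^2/C^2\le q(x)+\tfrac1{4d}\le h(x).$$

Next take $u=2x$. Since $2x-S_{i-1}x=2(x-S_{i-1}x)+S_{i-1}x$, inequality (4) gives

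$$\frac{2\rho}{\tau}\sum_{i\le j}\mu_i(x)^2+q(x)\le4+\frac1{4d}.$$

Hence $h(x)\le9/2$. By homogeneity, for all $x$,

$$\|S_jx\|^2/C^2\le h(x)\le\tfrac92\|x\|^2 .$$

Thus $h$ is positive semidefinite, say $h(x)=|Ax|^2$, and $\|A\|\le\sqrt{9/2}$. The map $Ax\mapsto S_jx$ is well defined on the range of $A$ and has norm at most $C$. So $\gamma(S_j)\le\sqrt{9/2}\,C$.

Finally, $S_j+K'=I-K$, and therefore

$$\Delta_m\le\gamma(S_j)+\gamma(K')\le\sqrt{9/2}\,C+\tfrac12\le3C.\qquad∎$$

**Proof of part (b).** Write $\Delta=\Delta_m$ and $\Pi'=I-\Pi$, and let $\psi(u)=\psi_Y(\Pi u)+\psi_Z(\Pi'u)$. Lemma 1 gives

$$\|\Pi'u\|\le2\Delta\|u\|,\qquad \|u\|\le\Delta|\Pi u|_Y+\|\Pi'u\|.$$

Using the first inequality for the upper bound, and the second with Cauchy–Schwarz for the lower bound, we get

$$\frac{\|u\|^2}{36\Delta^2}\le\psi(u)\le\frac{\|u\|^2}{2}.\tag{8}$$

The function $\psi$ is a convex function plus the quadratic form $Q(u)=\frac14|\Pi u|_Y^2+|\Pi'u|^2/(32\Delta^2)$. By (2) and Cauchy–Schwarz,

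$$\|u\|^2\le(4+32d)\Delta^2Q(u)\le36d^2Q(u).$$

So $\psi$ is strongly convex with modulus $1/(18d^2)$. Hence $\nabla\psi^*$ is $18d^2$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$, and

$$\psi^*(X+x)\le\psi^*(X)+\langle x,\nabla\psi^*(X)\rangle+9d^2\|x\|_*^2 .$$

Let $X_t=\sum_{s\le t}x_s$. The maximization defining $\psi^*$ splits over $Y$ and $Z$, so Algorithm 1 has $\theta_t=\nabla\psi^*(X_t)$. Summing the last inequality gives

$$\sum_{s\le t}\langle x_s,\theta_{s-1}\rangle\ge\psi^*(X_t)-\frac{9d^2}{\lambda^2T}.$$

Since $\psi$ is homogeneous of degree two, $\psi^*(X_t)=\psi(\theta_t)$. Testing the conjugate at $2u$ gives $\psi^*(X_t)\ge2\langle X_t,u\rangle-4\psi(u)$. Averaging these two relations and using (8), we obtain

$$\sum_{s\le t}\langle x_s,u-\theta_{s-1}\rangle+\frac{\|\theta_t\|^2}{72\Delta^2}\le\|u\|^2+\frac{9d^2}{\lambda^2T}.\tag{9}$$

By convexity, $f_s(\theta_{s-1})-f_s(u)\le\lambda T\langle x_s,u-\theta_{s-1}\rangle$. So (1) holds with $C=9\Delta$. ∎

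**Remark 1.** Part (a) uses only linear losses, whose gradients do not depend on the weights. It therefore also covers random steps, such as random masks, when the register updates are deterministic and (1) holds in expectation. By Jensen's inequality, the proof applies to the mean steps.

### A.3 Proof of Theorem 2

**Proof of part (a).** We may assume $C\le\sqrt d$. Let $V$ be a subspace from Kashin's theorem with $\dim V\ge(1+\varphi)d/2$ and constant $c$. Let $P_V$ be the orthogonal projection onto $V$, and put $N=\lfloor T/W\rfloor$.

*The features.* Divide time into blocks of length $W$. The first feature of block $j\le N$ is a unit vector $v_j\in V$, and all other features are zero. Almost surely, the gradients in block $j$ form the pulse $\sigma_jv_j$, where $\sigma_j$ is the sign of the label minus the prediction.

Start with $U_0=I$. Choose $v_j$ by Lemma 2 in the span of the top $m+1$ left singular vectors of $P_VU_{j-1}:\mathbb R^d\to V$. Then set

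$$L_j=I-p_jv_j^\top/\nu,\qquad U_j=L_jU_{j-1}.$$

This construction does not involve the target or the noise.

*The mean error is almost affine in the target.* Fix a target, and put $z_j=\theta^*-\theta_{jW}$ and $\omega_j=\langle v_j,z_{j-1}\rangle/\nu$. Given the past, $\sigma_j$ has mean $\operatorname{clip}(\omega_j)$, where clipping is to $[-1,1]$. Write

$$\sigma_j=\omega_j+\chi_j+\zeta_j,\qquad \chi_j=\operatorname{clip}(\omega_j)-\omega_j.$$

Then $|\chi_j|\le\omega_j^4$, and the $\zeta_j$ are martingale differences with $|\zeta_j|\le2$. By (G1), $\mathbb E\|z_j\|_1^4\le(2C)^4$. Hence

$$\sum_{j\le N}\mathbb E|\chi_j|\le\delta:=\frac{16d^2}{\nu}\le\frac18,\qquad \frac12\le1-\frac{4C^2}{\nu^2}\le\mathbb E\zeta_j^2\le1 .$$

By (3), $z_j=L_jz_{j-1}-b_j-(\chi_j+\zeta_j)p_j$. Unrolling gives

$$z_j=U_j\theta^*-\tilde b_j-\sum_{i\le j}(\chi_i+\zeta_i)\,p_{ij},\qquad p_{ij}=L_j\cdots L_{i+1}p_i,\tag{10}$$

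where $\tilde b_j$ and $p_{ij}$ are deterministic and independent of the target.

Fix $j$, and let $i$ attain $\Lambda=\max_{i\le j}\|p_{ij}\|_1$. Multiply (10) by $\zeta_i$ and take expectations. Distinct martingale differences are orthogonal, so

$$\Lambda/2\le\|\mathbb E[\zeta_iz_j]\|_1+2\delta\Lambda\le2C+\Lambda/4 .$$

Thus $\Lambda\le8C$. Taking expectations in (10) now gives

$$\|\mathbb Ez_j-U_j\theta^*+\tilde b_j\|_1\le8C\delta\le\frac1{8d}.$$

Let $\mathbb E_\pm$ denote expectation under the targets $\pm e_k$. Subtracting the two cases, we get

$$\Big\|U_je_k-\tfrac12\big(\mathbb E_+z_j-\mathbb E_-z_j\big)\Big\|_1\le\frac1{8d}.\tag{11}$$

*Using (G2).* By (11) and (G2), for every $k$,

$$\sum_{j\le N}|\langle v_j,U_{j-1}e_k\rangle|\le\frac{T}{8dW}+\frac{N}{8d}\le\frac{3N}{8d}.$$

Summing over $k$ shows that $\|U_{j-1}^\top v_j\|_2\le\|U_{j-1}^\top v_j\|_1\le1/2$ for some $j$. For this $j$, put $U=U_{j-1}$ and $S=I-U$.

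The choice of $v_j$ gives $\mathrm{sv}_{m+1}(P_VU)\le1/2$. So on a subspace of $V$ of dimension at least $\dim V-m$,

$$\|Sx\|_2\ge\|x-P_VUx\|_2\ge\tfrac12\|x\|_2.$$

The nuclear norm of $S$ is therefore at least $(\dim V-m)/2\ge(1-\varphi)d/4$.

*Using (G1).* By (11) and (G1), each column of $S$ has $\ell_1$ norm at most $C+1/(8d)\le2C$. Every $L_i$ fixes $V^\perp$ pointwise, so $S$ vanishes on $V^\perp$ and its rows lie in $V$.

The nuclear norm of a matrix is at most the sum of the Euclidean norms of its rows. By the choice of $V$, for $S$ this sum is at most

$$\frac{1}{c\sqrt d}\sum_{k,l}|S_{kl}|\le\frac{2C\sqrt d}{c}.$$

Comparing the two bounds gives $C\ge c(1-\varphi)\sqrt d/8$. ∎

**Proof of part (b).** Put $\eta=1/(8dW)$, $\lambda=\eta^2/(4\nu)$ and $\varepsilon=1$. The bound on $\nu$ gives $T\ge9d^2/\lambda^2$. Theorem 1(b), for the $\ell_1$ norm with $m=d$ and $u=\theta^*$, yields

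$$\frac1T\sum_{s\le t}\big(f_s(\theta_{s-1})-f_s(\theta^*)\big)+\frac{\lambda}{81}\|\theta_t\|_1^2\le2\lambda.\tag{12}$$

The conditional mean of the $s$-th summand is $H(|\langle a_s,\theta_{s-1}-\theta^*\rangle|)$, where $H(x)=x^2/(2\nu)$ on $[0,\nu]$ and $H(x)=x-\nu/2$ beyond. This function is convex and strictly increasing, and $H(\eta)=2\lambda$. Taking expectations in (12) at $t=T$ and applying Jensen's inequality gives (G2).

Let $\kappa=\max_t(\mathbb E\|\theta_t\|_1^4)^{1/4}$, which is finite because the gradients are bounded. The sum in (12) is a nonnegative term plus a martingale of $L^2$ norm at most $\sqrt T(1+\kappa)$. Hence

$$\frac{\kappa^2}{81}\le2+\frac{1+\kappa}{\lambda\sqrt T}\le2+\frac{1+\kappa}{3},$$

which gives $\kappa\le33$. ∎

### A.4 Proof of Proposition 1

Take $\psi$ from Appendix A.2 with $m=d$. Store $X_t=\sum_{s\le t}x_s$ and a vector $R_t$, with $R_0=0$. Put $\hat\theta_t=\nabla\psi^*(X_t)$.

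At step $t$, form $R_{t-1}+\hat\theta_t-\hat\theta_{t-1}$. In each block, add its $\lceil\alpha d_k\rceil$ entries of largest magnitude to the weights. Keep the remaining entries as $R_t$. Then $R_t=\hat\theta_t-\theta_t$, and

$$\|R_t\|_1\le(1-\alpha)\big(\|R_{t-1}\|_1+\|\hat\theta_t-\hat\theta_{t-1}\|_1\big).$$

Since $\nabla\psi^*$ is Lipschitz, $\bar R:=\max_t\|R_t\|=O(1/(\alpha\lambda T))$, with a constant depending only on the normed space.

Inequality (9) holds for $\hat\theta_t$ with $\Delta=1$, because its proof used only $\|x_s\|_*\le1/(\lambda T)$. Replacing $\hat\theta_{s-1}$ by $\theta_{s-1}$ changes the sum by at most $\bar R/\lambda$. Also $\|\theta_t\|^2/81\le\|\hat\theta_t\|^2/72+\bar R^2/9$. So (1) holds with $C=9$ whenever

$$\frac{9d^2}{\lambda^2T}+\frac{\bar R}{\lambda}+\frac{\bar R^2}{9}\le\varepsilon,$$

which is true for large $T$. ∎

### A.5 Extension of Theorem 1(a) to Memory in Bits

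**Proposition 2.** *In Definition 1, let $s_t\in\{0,1\}^m$, let $\Phi_t$ be arbitrary, and omit item 3 from the free statistics. If Assumption 1 holds and $\lambda W\le d^{-9/2}/64$, then distortion $C$ implies $C\ge\Delta_m/3$.*

*Proof.* We replace Borsuk–Ulam by counting. Given the subspace $E$ in Lemma 2, consider the grid $\{-1,0,1\}^{m+1}/\sqrt d$ in an orthonormal basis of $E$. Its points have Euclidean length at most 1.

By symmetry, at least $3^{m+1}/2>2^m$ grid points $x$ satisfy $\langle x,\bar b_{j-1}\rangle\le0$. Two of them lead, as pulses, to the same state. Write them as $o_j\pm v_j$. Then

$$v_j\in E,\qquad \frac1{2\sqrt d}\le|v_j|\le1,\qquad \langle o_j,\bar b_{j-1}\rangle\le0.$$

Use the pulses $o_j+\sigma_jv_j$. The state remains independent of the signs, so (3) still holds.

In the proof of Lemma 3, the left side gains the terms $\rho\langle o_i,u-\theta_{(i-1)W}\rangle$. After taking expectations and averaging with $(-\mu,-u)$, they become $-\rho\langle o_i,\bar b_{i-1}\rangle\ge0$ and can be dropped. So (4) is unchanged.

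The right side of (5) loses a factor of at most $2\sqrt d$. The stronger bound on $\lambda W$ compensates for this in (7). The rest of the proof is the same. ∎
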